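# AdaBoost over a Norm Ball: Sharp Margin Thresholds for Optimal and Non-Optimal Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudin, Daubechies and Schapire showed that AdaBoost can miss the maximum margin, both when the weak learner returns the best weak classifier (the "optimal" case) and when it returns any one whose edge is at least the maximum margin (the "non-optimal" case). We show that one number, the curvature $\kappa$ of the class of weak classifiers, governs both failures. Our weak classifiers are the unit vectors of a norm, margins are measured in that norm, and the data are separable. Ordinary AdaBoost corresponds to the $\ell_1$ norm, where $\kappa=0$.

If each step is $\nu$ times the edge, $0<\nu<2$, the asymptotic fraction of the maximum margin is at least
$$\inf_{0\le z<1}\frac{1-\nu z/2}{\sqrt{1-\kappa z}}\quad\text{(non-optimal)},\qquad \inf_{0\le z<1}\frac{1-\nu z/2}{1-\kappa z}\quad\text{(optimal)}.$$
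Both bounds are best possible when curvature is measured on the training set. For any norm extended by two Euclidean coordinates, the maximum margin is guaranteed exactly when $\nu\le\kappa$ and $\nu\le2\kappa$, respectively.

For AdaBoost's own step size and the $\ell_p$ norms, $1<p<\infty$, the maximum margin is guaranteed in all dimensions exactly when $p=2$ in the non-optimal case, and exactly when $3/2\le p\le2$ in the optimal case.

**Keywords:** boosting, AdaBoost, dynamics, margins, uniform convexity

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) builds a classifier by repeatedly reweighting the training examples and adding a weak classifier that does well on the current weights. The weighted correlation of that classifier with the labels is its *edge*, and the edge alone determines the step size. The margin theory of Schapire et al. (1998) made it important to know how the margin of the result compares with the largest possible margin, $\rho$.

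AdaBoost asymptotically attains at least $\rho/2$, a bound refined by Rätsch and Warmuth (2005). By finding cycles in its weights, Rudin, Daubechies and Schapire (2004) showed that it can fall short of $\rho$ in two ways. It can fail with an optimal weak learner. It is also not robust: a non-optimal weak learner, required only to supply edges of at least $\rho$, can make it fail on data where an optimal one succeeds. Rudin et al. (2007) later showed that the Rätsch–Warmuth bound is tight in the non-optimal case. Since the weights need not cycle (Wang, 2026), a general account of the margin cannot rest on cycles alone.

Later work recovers the margin mainly by shortening the steps. The algorithms of Rätsch and Warmuth (2005) and Rudin et al. (2007) subtract a term that depends on an estimate of the margin. Telgarsky (2013) showed that steps equal to $\nu\le1$ times the edge attain $(1-\nu/2)\rho$. Steepest descent in a general norm maximizes the corresponding margin when its steps tend to zero suitably (Gunasekar et al., 2018; Nacson et al., 2019). The results closest to ours are those of Ji and Telgarsky (2021) for the Euclidean norm and of Wang et al. (2023) for norms with strongly convex square. They obtain the maximum margin with a small enough constant $\nu$, using the exact steepest direction. This leaves open where the guarantee ends, how much is lost beyond that point, and whether it survives a non-optimal weak learner.

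We answer these questions in terms of the curvature $\kappa\in[0,1]$ of the norm. For $0<\nu<2$, the answers are as follows.

| | Non-optimal | Optimal |
|---|---|---|
| Step $\nu\times$edge: worst-case fraction of $\rho$, with $\kappa$ measured on the data | $\inf_{0\le z<1}\frac{1-\nu z/2}{\sqrt{1-\kappa z}}$ | $\inf_{0\le z<1}\frac{1-\nu z/2}{1-\kappa z}$ |
| Step $\nu\times$edge, any norm plus two Euclidean coordinates: $\rho$ is guaranteed iff | $\nu\le\kappa$ | $\nu\le2\kappa$ |
| AdaBoost's step, $\ell_p$ with $1<p<\infty$: $\rho$ is guaranteed in all dimensions iff | $p=2$ | $3/2\le p\le2$ |

The non-optimal column shows that margin maximization does not require steepest descent. Over a Euclidean ball, AdaBoost turns *any* weak learner with edges at least $\gamma$ into a classifier with asymptotic margin at least $\gamma$. It need not know $\gamma$, and its steps never become small. The two columns together say what an optimal weak learner is worth: a factor of two in the step size.

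The last row has a concrete meaning for binary weak classifiers. In place of the single best classifier, let AdaBoost use a suitably normalized blend of all of them, each weighted by the signed $k$th power of its edge. This is the optimal case for $p=1+1/k$, and the usual algorithm is the limit $k\to\infty$. The blend always maximizes its $\ell_p$ margin if $1\le k\le2$. For every other finite $k>0$ it fails on some sign matrix.

The proofs start from the observation of Rudin et al. (2004) that the weights concentrate on examples of equal margin. A weak classifier whose predictions vary over those examples must point away from the current combined classifier. Such a step makes less progress on the loss, but in a curved norm it also adds less to the normalization. Curvature plays a related role in perceptron analyses such as that of Gentile (2001). If the weak classifier is optimal, the same variation also forces its edge above $\rho$, so curvature helps a second time.

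Our positive results concern real-valued weak classifiers. At $\kappa=0$ the two general bounds reduce to Telgarsky's, and we do not improve the worst-case guarantee of ordinary AdaBoost.

Section 2 fixes notation, and Section 3 constructs cycles with two training examples. Sections 4, 5 and 6 prove the margin bounds, their tightness, and the thresholds. Sections 7 and 8 treat AdaBoost's own step size, and Section 9 completes the classification for $\ell_p$.

## 2. Notation and AdaBoost over a Norm Ball

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. The input is an $m\times n$ matrix $M$ whose row $x_i$ is the feature vector of example $i$ multiplied by its label. We assume $\|x_i\|_*\le1$. A weak classifier is a unit vector $u$, so $x_i\cdot u\in[-1,1]$. The margin of $\lambda\ne0$ and the maximum margin are
$$\mu(\lambda)=\frac{\min_i x_i\cdot\lambda}{\|\lambda\|},\qquad \rho=\max_{\lambda\ne0}\mu(\lambda).$$
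We call $M$ *admissible* if $0<\rho<1$, that is, if the data are separable and no weak classifier is perfect. By the minimax theorem, $\max\{\rho,0\}$ is the $\|\cdot\|_*$-distance from the origin to the convex hull of the rows.

> **AdaBoost over a norm ball.** Set $\lambda_1=0$. For $t=1,2,\dots$:
>
> 1. Let $d_{t,i}\propto e^{-x_i\cdot\lambda_t}$ be a distribution, and put $g_t=\sum_i d_{t,i}x_i$.
> 2. Receive a unit vector $u_t$, with edge $r_t=g_t\cdot u_t$.
> 3. Set $\lambda_{t+1}=\lambda_t+\alpha(r_t)u_t$.

In the *optimal* case $r_t=\|g_t\|_*$. In the *non-optimal* case we require only $r_t\ge\rho$, which includes the optimal case. The algorithm *maximizes the margin* on $M$ if $\mu(\lambda_t)\to\rho$ for every permitted sequence of choices.

We use two step rules:

- *AdaBoost's rule* is $\alpha(r)=\operatorname{artanh}r=\frac12\ln\frac{1+r}{1-r}$, as extended to real-valued classifiers by Schapire and Singer (1999). For this rule we put $\nu=1$.
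- The *linear rule* is $\alpha(r)=\nu r$, always with $0<\nu<2$.

In both cases $\alpha'(0)=\nu$.

Let $|w|_M=\frac12(\max_i x_i\cdot w-\min_i x_i\cdot w)$, so that $|w|_M\le\|w\|$. We say that the norm *has curvature $\kappa\in[0,1]$ on $M$* if
$$\|(1-\theta)v+\theta w\|^2\le(1-\theta)\|v\|^2+\theta\|w\|^2-\kappa\theta(1-\theta)|v-w|_M^2\tag{1}$$
for all $v,w$ and $\theta\in[0,1]$. The *curvature of the norm*, $\kappa_*$, is the largest constant for which (1) holds with $\|v-w\|$ in place of $|v-w|_M$. Thus the norm has curvature $\kappa_*$ on every $M$.

By continuity, it suffices to check these inequalities at $\theta=1/2$. Always $\kappa_*\le1$, with equality for Euclidean norms. For $\ell_p$ with $1<p\le2$ we have $\kappa_*\ge p-1$ (Ball et al., 1994). For $\ell_1$ with $n\ge2$ we have $\kappa_*=0$.

Finally, let $Q=\frac12\|\cdot\|_*^2$, the convex conjugate of $\frac12\|\cdot\|^2$. In the optimal case $r_tu_t\in\partial Q(g_t)$, so there is no tie wherever $Q$ is differentiable.

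## 3. The Dynamics in the Simplest Case: Two Training Examples

Let the rows be $g+y$ and $g-y$, and put $\xi_t=-y\cdot\lambda_t$. The algorithm reduces to the one-dimensional iteration
$$g_t=g+(\tanh\xi_t)\,y,\qquad \xi_{t+1}=\xi_t-\alpha(r_t)\,y\cdot u_t,\qquad \xi_1=0.\tag{2}$$
All our counterexamples come from 2-cycles of (2). We call a 2-cycle *stable* if the derivative of the second iterate there has absolute value less than 1.

**Lemma 1** *Let $n\ge3$ and use either step rule. Let $u_0,u_1$ be unit vectors with midpoint $c$, and suppose that*
$$\|y\|_*<1,\qquad y\cdot u_1=-y\cdot u_0=\sigma>0,\qquad 1-\nu\sigma^2/2<\|c\|.$$
*For every small $r>0$ there is $g=O(r)$ such that the rows $g\pm y$ form an admissible matrix with $\rho<r$, on which alternating $u_0,u_1$ gives a stable 2-cycle through $\xi=0$ with both edges equal to $r$. As $r\to0$, the ratio $\lim_t\mu(\lambda_t)/\rho$ tends to $(1-\nu\sigma^2/2)/\|c\|$.*

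**Proof** Put $\tau=\tanh(\sigma\alpha(r))$. If
$$g\cdot u_0=r,\qquad g\cdot u_1=r-\tau\sigma,\tag{3}$$
then $\xi_t$ alternates between $0$ and $\sigma\alpha(r)$, and both edges are $r$. The limiting direction is $c$, whose margin is $\mu=(r-\tau\sigma/2)/\|c\|$. As $r\to0$,
$$\mu/r\to(1-\nu\sigma^2/2)/\|c\|\in(0,1).$$
The derivative of each step of (2) along the cycle tends to $1-\nu\sigma^2\in(-1,1)$, which gives stability.

It remains to choose $g$. Take $f$ with $\|f\|_*=1$ and $f\cdot c=\|c\|$. For a suitable $\theta=O(r)$, the vector $\mu f+\theta y$ satisfies (3). Take $z\ne0$ with $z\cdot u_0=z\cdot u_1=0$, and note that $z\notin\mathbb Ry$. Then $g=\mu f+\theta y+\zeta z$ satisfies (3) for every $\zeta\ge0$.

The distance from the origin to the segment $[g-y,g+y]$ is at most $\mu$ when $\zeta=0$. It is always at least $\zeta\operatorname{dist}(z,\mathbb Ry)-\mu$. By continuity, some $\zeta=O(r)$ gives $\rho=r-r^2$. The rows have dual norm at most $\|y\|_*+O(r)<1$. ∎

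**Lemma 2** *Use the linear rule in the optimal case. Suppose that $Q$ has gradients $W_0,W_1$ at $G_0,G_1$, and that $Y=G_1-G_0$ satisfies*
$$W_1\cdot Y=-W_0\cdot Y=D>\|Y\|_*^2/\nu.$$
*For small $\tau>0$, define $\beta>0$ by $\beta^2=\operatorname{artanh}(\tau)/(\tau\nu D)$. Then the rows $\beta(\tau G_0\pm Y)$ have dual norm less than 1, the weights have period two, and $\mu(\lambda_t)\to\mu(W_0+W_1)$ provided $W_0+W_1\ne0$.*

**Proof** The norms of the rows tend to $\|Y\|_*/\sqrt{\nu D}<1$ as $\tau\to0$. At $\xi=0$ the weighted mean is $\beta\tau G_0$ and the step is $\nu\beta\tau W_0$. This moves $\xi$ to $\nu\beta^2\tau D=\operatorname{artanh}\tau$. The mean is then $\beta\tau G_1$, and the step $\nu\beta\tau W_1$ returns $\xi$ to $0$. ∎

## 4. Curvature and the Asymptotic Margin

We now allow any number of examples and make no assumption about cycling. Define
$$R_{\rm non}=\inf_{0\le z<1}\frac{1-\nu z/2}{\sqrt{1-\kappa z}},\qquad R_{\rm opt}=\inf_{0\le z<1}\frac{1-\nu z/2}{1-\kappa z}.$$
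Since $(1-\nu z/2)^2-(1-\kappa z)=(\kappa-\nu)z+\nu^2z^2/4$, we have $R_{\rm non}=1$ exactly when $\nu\le\kappa$. Likewise $R_{\rm opt}=1$ when $\nu\le2\kappa$, and otherwise $R_{\rm opt}=(1-\nu/2)/(1-\kappa)<1$.

**Theorem 3** *Use the linear rule on an admissible matrix on which the norm has curvature $\kappa$.*

- *If all edges are at least $\gamma>0$, then $\mu(\lambda_t)\ge R_{\rm non}\gamma-O(\ln t/t)$. In the non-optimal case this holds with $\gamma=\rho$.*
- *In the optimal case, $\mu(\lambda_t)\ge R_{\rm opt}\rho-O(\ln t/t)$.*

We measure progress by
$$\psi(\lambda)=-\ln\sum_i e^{-x_i\cdot\lambda}\le\min_i x_i\cdot\lambda,$$
the numerator of the smooth margin of Rudin et al. (2007). This function is 1-Lipschitz.

Consider one step, from $\lambda$ to $\lambda+\alpha u$, with edge $r$. For $0\le s\le\alpha$, let $d(s)$ be the weights at $\lambda+su$. Let $g(s)$ and $\operatorname{Cov}_s$ denote the mean and covariance for a row $x$ drawn from $d(s)$. Differentiation gives
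$$\frac{d}{ds}\,g(s)\cdot w=-\operatorname{Cov}_s(x\cdot u,x\cdot w).\tag{4}$$
Define
$$\langle v,w\rangle=\frac2{\alpha^2}\int_0^\alpha(\alpha-s)\operatorname{Cov}_s(x\cdot v,x\cdot w)\,ds,\qquad \sigma(w)=\langle w,w\rangle^{1/2}.$$
This form is an average of covariances, so $\sigma(\cdot)$ is a seminorm and $\sigma(w)\le|w|_M$. Write $\sigma=\sigma(u)\le1$. By (4),
$$\psi(\lambda+\alpha u)-\psi(\lambda)=\int_0^\alpha g(s)\cdot u\,ds=\alpha r-\frac{\alpha^2\sigma^2}{2}.\tag{5}$$

We also need the weights to concentrate on examples of nearly equal margin. Under any distribution $d$ on $m$ points, the event $-\ln d_i>\ln m+h$ has probability at most $e^{-h}$. Hence $\ln d_i$ has standard deviation at most $\ln m+2$. Since $x_i\cdot\lambda=-\ln d_i(s)-s\,x_i\cdot u+\text{const}$,
$$\operatorname{Var}_s(x\cdot\lambda)^{1/2}\le\ln m+2+\alpha.\tag{6}$$

The next two lemmas are the two uses of curvature. The first holds for any weak classifier.

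**Lemma 4** *If (1) holds and $\lambda\neq0$, then*
$$\|\lambda+\alpha u\|\le\|\lambda\|+\alpha\sqrt{1-\kappa\sigma^2}+\frac{\alpha(\ln m+2+2\alpha)}{\|\lambda\|}.$$

**Proof** Put $N=\|\lambda\|$, $v=\lambda/N$ and $b=\sqrt{1-\kappa\sigma^2}$. We may assume $b>0$, since otherwise we can decrease $\kappa$ and take a limit. With $\theta=\alpha b/(N+\alpha b)$,
$$\lambda+\alpha u=\frac\alpha\theta\big((1-\theta)bv+\theta u\big).$$
We have $|u-bv|_M^2\ge\sigma(u-bv)^2\ge\sigma^2-2b\sigma(v)$. Therefore (1) gives
$$\|(1-\theta)bv+\theta u\|^2\le b^2+\theta\kappa\big(\sigma^2-(1-\theta)|u-bv|_M^2\big)\le b^2+\theta\big(\theta+2b\sigma(v)\big).$$
Apply $\sqrt{b^2+h}\le b+h/(2b)$ and multiply by $\alpha/\theta$. Since $\theta/b\le\alpha/N$,
$$\|\lambda+\alpha u\|\le N+\alpha b+\alpha\Big(\frac{\alpha}{2N}+\sigma(v)\Big).$$
By (6), $\sigma(v)\le(\ln m+2+\alpha)/N$. ∎

**Lemma 5** *Use the linear rule in the optimal case on an admissible matrix. If (1) holds with $\kappa\le\nu/2$, then $\rho\le r\sqrt{1-\kappa\sigma^2}$.*

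**Proof** Write $g=g(0)$. By optimality, $g/r$ is a subgradient of $\frac12\|\cdot\|^2$ at $u$. Letting $\theta\to0$ in (1) therefore gives, for every $w$,
$$\|w\|^2\ge\frac{2g\cdot w}{r}-1+\kappa\,\sigma(w-u)^2.\tag{7}$$
Let $w$ be a maximum margin vector of norm $\rho/r$. The vector
$$\tilde g=\Big(1-\frac{2\kappa}\nu\Big)g+\frac{2\kappa}{\nu}\cdot\frac1\alpha\int_0^\alpha g(s)\,ds$$
is a convex combination of the rows, so $\tilde g\cdot w\ge\rho^2/r$. By (4) and $\alpha=\nu r$, we have $\tilde g\cdot w=g\cdot w-\kappa r\langle u,w\rangle$. Substituting in (7),
$$\frac{\rho^2}{r^2}\ge\frac{2\rho^2}{r^2}-1+2\kappa\langle u,w\rangle+\kappa\,\sigma(w-u)^2=\frac{2\rho^2}{r^2}-1+\kappa\sigma^2+\kappa\,\sigma(w)^2.$$
Dropping the last term proves the lemma. ∎

**Proof of Theorem 3** By (5), a step increases $\psi$ by $\alpha r(1-\nu\sigma^2/2)$. The edges are bounded below and $\nu<2$, so $\psi(\lambda_t)$, and hence $\|\lambda_t\|$, grows at least linearly. The last term in Lemma 4 is thus $O(1/t)$.

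In the first case, the increase in $\psi$ is at least $R_{\rm non}\gamma\,\alpha\sqrt{1-\kappa\sigma^2}$. By Lemma 4, the quantity $\psi(\lambda_t)-R_{\rm non}\gamma\|\lambda_t\|$ falls by at most $O(1/t)$ at step $t$. Sum over the steps and divide by $\|\lambda_t\|$.

In the optimal case, replace $\kappa$ by $\min\{\kappa,\nu/2\}$, which leaves $R_{\rm opt}$ unchanged. By Lemma 5, the increase in $\psi$ is at least
$$R_{\rm opt}\,\alpha r(1-\kappa\sigma^2)\ge R_{\rm opt}\rho\,\alpha\sqrt{1-\kappa\sigma^2},$$
and the same summation applies. ∎

## 5. Neither Margin Bound Can Be Improved

**Theorem 6** *Use the linear rule, and let $\kappa\in[0,1]$ and $\varepsilon>0$. In each of the two cases there are a norm on $\mathbb R^3$, an admissible $2\times3$ matrix on which it has curvature $\kappa$, and a run whose asymptotic margin is at most $(R+\varepsilon)\rho$. Here $R$ is $R_{\rm non}$ or $R_{\rm opt}$, according to the case.*

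**Proof** We may assume $R<1$.

*Non-optimal case.* Take
$$\|w\|^2=\kappa w_1^2+\max\{(1-\kappa)w_1^2,\;w_2^2+w_3^2\}.$$
Choose $z\in(0,1)$ nearly attaining $R_{\rm non}$, and $\beta<1$ close to 1. Put
$$u_0=(-\sqrt z,\sqrt{1-\kappa z},0),\qquad u_1=(\sqrt z,\sqrt{1-\kappa z},0),\qquad y=(\beta,0,0).$$
Then $u_0,u_1$ are unit vectors, and $\|y\|_*<1$ because $\|w\|\ge|w_1|$. For rows $g\pm y$ we have $|w|_M=\beta|w_1|$, so (1) holds. Lemma 1 gives ratios tending to $(1-\nu\beta^2z/2)/\sqrt{1-\kappa z}$.

*Optimal case.* Here $2\kappa<\nu$. Put $\omega=\kappa/(1-\kappa)$ and
$$\|w\|^2=\|w\|_1^2+\omega(w_1-w_2)^2.$$
Choose $D$ with $2\omega<D<\nu(1+\omega)$, and choose $0<\zeta<1$. Put $a=1+2\omega-D\in(-1,1)$ and
$$G_0=(a-\omega,\,1+\omega,\,\zeta),\qquad G_1=(1+\omega,\,a-\omega,\,\zeta).$$
Then
$$G_1\cdot w-\tfrac12\|w\|^2=\Big[(1,a,\zeta)\cdot w-\tfrac12\|w\|_1^2\Big]+\omega\Big[(w_1-w_2)-\tfrac12(w_1-w_2)^2\Big].$$
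The point $(1,0,0)$ maximizes both brackets, the first uniquely. So $W_1=\nabla Q(G_1)=(1,0,0)$, and by symmetry $W_0=(0,1,0)$. Also $Y=D(1,-1,0)$ satisfies $\|Y\|_*^2\le D^2/(1+\omega)<\nu D$, so Lemma 2 applies.

For the resulting matrix, $|w|_M^2=\beta^2D^2(w_1-w_2)^2$, and $\beta^2D^2\to D/\nu<1+\omega$ as $\tau\to0$. Since $\kappa(1+\omega)=\omega$, inequality (1) holds for small $\tau$. The limiting direction $(1,1,0)$ has margin $\beta\tau(1+a)/2$, whereas $(0,0,1)$ has margin $\beta\tau\zeta>0$. As $D\to\nu(1+\omega)$ and $\zeta\to1$, their ratio tends to $(1+\omega)(1-\nu/2)=R_{\rm opt}$. ∎

## 6. An Optimal Weak Learner Doubles the Critical Step Size

The norms in Section 5 were built for the purpose. We now show that the thresholds $\kappa_*$ and $2\kappa_*$ are exact for an arbitrary norm, once two coordinates are added. The *extension* of $\|\cdot\|$ is the norm $(\|w\|^2+a^2+b^2)^{1/2}$ of $(w,a,b)\in\mathbb R^{n+2}$. It has the same curvature, because $\kappa_*\le1$.

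**Theorem 7** *Use the linear rule with the extension of any norm of curvature $\kappa_*$.*

- *The non-optimal algorithm maximizes the margin on every admissible matrix if and only if $\nu\le\kappa_*$.*
- *The optimal algorithm does so if and only if $\nu\le2\kappa_*$.*

The optimal case needs the following fact, which is proved in Appendix A.

**Lemma 8** *If $L>1$ and $\kappa_*L<1$, there are points $g_0,g_1$ at which $Q$ has gradients $w_0,w_1$ with*
$$(w_1-w_0)\cdot(g_1-g_0)>L\|g_1-g_0\|_*^2,\qquad \frac{w_0+w_1}2\notin\partial Q\Big(\frac{g_0+g_1}2\Big).$$

**Proof of Theorem 7** Sufficiency follows from Theorem 3.

*Suppose $\nu>\kappa_*$.* There are $v,e\in\mathbb R^n$ with $\|e\|=1$, a small $\delta>0$, and $\beta\in(0,1)$ such that
$$\Delta:=\tfrac12\big(\|v+e\|^2+\|v-e\|^2\big)-\|v\|^2+\delta^2<\nu\beta^2.$$
Put $V=(v,a,b)$ and $E=(e,\delta,0)$, where $4a\delta=\|v-e\|^2-\|v+e\|^2$ and $b$ is large. Then $V\pm E$ have a common norm $N$, with $N^2=\|V\|^2+\Delta$. Take $f$ with $\|f\|_*=f\cdot e=1$, and set
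$$u_0=(V-E)/N,\qquad u_1=(V+E)/N,\qquad y=\beta\,(f,\,0,\,-f\cdot v/b).$$
Then $y\cdot u_1=-y\cdot u_0=\beta/N$. For large $b$ we have $\|y\|_*<1$, and the midpoint of $u_0,u_1$ has norm
$$\sqrt{1-\Delta/N^2}>1-\nu\beta^2/(2N^2).$$
Lemma 1 gives a non-optimal run that misses the maximum margin.

*Suppose $\nu>2\kappa_*$.* Apply Lemma 8 to the original norm with $L=2/\nu$. Let $\widehat Q$ be half the squared dual norm of the extension. Its gradients at
$$G_0=(g_0,\,a-\delta,\,1),\qquad G_1=(g_1,\,a+\delta,\,1)$$
are $W_0=(w_0,a-\delta,1)$ and $W_1=(w_1,a+\delta,1)$. Put $Y=G_1-G_0$. Choose $\delta>0$ so small that $(W_1-W_0)\cdot Y>L\|Y\|_*^2$, a condition that does not involve $a$. Then choose $a$ so that $(W_0+W_1)\cdot Y=0$. Lemma 2 now applies. Its matrix is admissible, since the last coordinate of both rows is positive.

Suppose the limiting direction $V=(W_0+W_1)/2$ had margin $\rho$. Let $g^*=\beta\tau(G_0+\theta Y)$ be a point of least dual norm on the segment between the rows. Then $g^*\cdot V\ge\|g^*\|_*\|V\|$, so a positive multiple of $V$ lies in $\partial\widehat Q(G_0+\theta Y)$. The last coordinate forces this multiple to be $V$ itself, and the preceding coordinate forces $\theta=1/2$. The first $n$ coordinates then contradict Lemma 8. ∎

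By (5), the exponential loss decreases geometrically for every $\nu<2$. Both thresholds therefore lie in a range where the loss still converges rapidly.

## 7. Non-Optimal AdaBoost Maximizes the Euclidean Margin

AdaBoost's step $\operatorname{artanh}r$ is longer than $r$ and is unbounded, so Theorem 3 does not cover it. For the $\ell_p$ norms, the thresholds nevertheless turn out to be those of the linear rule with $\nu=1$.

Along one step, write $r(s)=g(s)\cdot u$. By (4), $-r'(s)=\operatorname{Var}_s(x\cdot u)\le1-r(s)^2$. Differentiating $\operatorname{artanh}r(s)$ shows that, under AdaBoost's rule,
$$-r'(s)\le z\big(1-r(s)^2\big)\ \text{ on }[0,\alpha]\quad\Longrightarrow\quad r(s)\ge\tanh(\alpha-zs).\tag{8}$$
We may always take $z=1$. Thus $0\le r(s)\le r$, and by (5) the step increases $\psi$ by at least $\ln\cosh\alpha$.

**Theorem 9** *Use AdaBoost's rule with a Euclidean norm on an admissible matrix. If all edges are at least $\gamma>0$, then $\mu(\lambda_t)\ge\gamma-O(\ln t/t)$. In particular, non-optimal AdaBoost maximizes the margin.*

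**Proof** The weights are positive and $\rho<1$, so all edges, and hence $\gamma$, are less than 1. Each step increases $\psi$ by at least a positive constant, so $\|\lambda_t\|$ grows at least linearly. As in Theorem 3, it suffices to show that $\psi(\lambda_t)-\gamma\|\lambda_t\|$ falls by at most $O(1/t)$ at step $t\ge2$.

Choose $\alpha_0$ such that $\ln\cosh\alpha\ge\gamma\alpha$ for all $\alpha\ge\alpha_0$. Steps of that length do not decrease this quantity at all.

For a step with $\alpha<\alpha_0$, put $v=\lambda/\|\lambda\|$ and write $u=bv+w$ with $w\perp v$. Then
$$\operatorname{Var}_s(x\cdot w)\le\|w\|^2\big(1-\|g(s)\|^2\big)\le(1-b^2)\big(1-r(s)^2\big).$$
By (6), $x\cdot v$ has standard deviation $O(1/t)$. Moreover $1-r(s)^2\ge1-\tanh^2\alpha_0$. So (8) applies with $z=\min\{1,\,1-b^2+O(1/t)\}$, and concavity of $\tanh$ on $[0,\alpha]$ gives $r(s)\ge r(1-zs/\alpha)$. The increase in $\psi$ is therefore at least
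$$\alpha r(1-z/2)\ge\alpha\gamma\,\frac{1+b^2}2-O(1/t)\ge\alpha\gamma b-O(1/t).$$
On the other hand, $\|\lambda+\alpha u\|\le\|\lambda\|+\alpha b+\alpha^2/(2\|\lambda\|)$. ∎

## 8. Optimal AdaBoost Maximizes the $\ell_p$ Margin for $3/2\le p\le2$

From now on $1<p<\infty$ and $1/p+1/q=1$. The optimal weak classifier is unique, with $u_j\propto\operatorname{sign}(g_j)|g_j|^{q-1}$. In the range $3/2\le p\le2$ the weights cannot sustain an oscillation, because every change in the weights lowers the best edge. Ji and Telgarsky (2021) use a monotonicity property of this kind for gradient descent.

**Lemma 10** *Let $3/2\le p\le2$. Let $d$ be any distribution on the rows whose mean $g$ has $r=\|g\|_q\in(0,1)$. Let $u$ be the optimal weak classifier, and let $g'$ be the mean under $d_i'\propto d_i e^{-\operatorname{artanh}(r)\,x_i\cdot u}$. Put $D=(g-g')\cdot u\ge0$. If $D>0$, then $\|g'\|_q<r$.*

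The proof is in Appendix B. If $D=0$, then $x_i\cdot u$ is constant on the support of $d$ by (4), so $d'=d$.

**Theorem 11** *For the $\ell_p$ norm with $3/2\le p\le2$, optimal AdaBoost with AdaBoost's rule maximizes the margin on every admissible matrix.*

**Proof** By Lemma 10 the edges are non-increasing, so they converge. The weights stay in the compact set of distributions whose best edge lies in $[\rho,r_1]\subset(0,1)$. On this set, $d'$ and $D$ are continuous functions of $d$.

At any limit point $d$ of the weights, $d$ and $d'$ have the same best edge, so $D=0$ there by Lemma 10. Hence $D_t\to0$.

Since $r(s)$ is non-increasing, (5) shows that step $t$ increases $\psi$ by at least $\alpha_t(r_t-D_t)\ge\alpha_t(\rho-D_t)$. Finally, $\|\lambda_t\|\le\sum_{k<t}\alpha_k$, and this sum diverges. Therefore $\liminf\mu(\lambda_t)\ge\rho$. ∎

## 9. For All Other Exponents, the Margin Is Lost on a Sign Matrix

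By a *sign matrix* we mean $n^{-1/q}$ times an $m\times n$ matrix with entries $\pm1$. This is the usual input to AdaBoost, scaled so that each row has dual norm 1.

**Theorem 12** *Let $1<p<\infty$. Use the $\ell_p$ norm with either AdaBoost's rule (so that $\nu=1$) or the linear rule.*

- *The non-optimal algorithm maximizes the margin on all admissible matrices of all sizes if and only if $1+\nu\le p\le2$.*
- *The optimal algorithm does so if and only if $1+\nu/2\le p\le2$.*

*Whenever the condition fails, there is a run on an admissible sign matrix whose weights converge to a 2-cycle and whose margin converges to a value below $\rho$.*

**Proof** Sufficiency follows from Theorems 3, 9 and 11. For necessity, we first construct $2\times3$ examples and then convert them to sign matrices. Put $e=(1,-1,0)$, so that $\|e\|_q=2^{1/q}$.

*Step 1: the non-optimal case, with $p\le2$ and $p<1+\nu$.* Choose $0<\beta<2^{-1/q}$ with $\nu(2^{1/q}\beta)^2>p-1$, and put $y=\beta e$. Let $u_0,u_1$ be the normalizations of $(1-a,1+a,0)$ and $(1+a,1-a,0)$. As $a\downarrow0$,
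$$\|c\|_p=1-\tfrac12(p-1)a^2+O(a^4),\qquad \sigma=2^{1/q}\beta a+O(a^3).$$
So Lemma 1 applies for small $a$. The range $p>2$ follows from Step 2, since every optimal run is also permitted in the non-optimal case.

*Step 2: the optimal case, with $p<1+\nu/2$ or $p>2$.* For $b>0$, put
$$G(a)=(1+a,\,1-a,\,b),\qquad \varphi(a)=Q(G(a)),\qquad \chi(a)=\frac{\varphi'(a)}{a\|e\|_q^2}.$$
The function $\varphi$ is even, convex, continuously differentiable, and smooth away from $\pm1$. Direct calculation gives
$$\chi(0+)=(q-1)(1+b^q/2)^{2/q-1},\qquad \chi(\infty)=1<2/\nu.$$
We can arrange $\chi(0+)>2/\nu$. If $p<1+\nu/2$, then $q-1>2/\nu$ and we take $b$ small. If $p>2$, then $q<2$ and we take $b$ large.

Apply the mean value theorem just before $\chi$ first reaches $2/\nu$. This gives $a_0>0$ with $a_0\ne1$, $\chi(a_0)>2/\nu$ and $\chi'(a_0)<0$. Put $\beta=(2a_0/(\nu\varphi'(a_0)))^{1/2}$. The two inequalities for $\chi$ become
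$$\beta<2^{-1/q},\qquad \nu\beta^2\varphi''(a_0)<2.$$
Also $\varphi''(a_0)>0$, because $\varphi$ is half the square of a positive convex function with nonzero derivative at $a_0$.

Take the rows $\varepsilon G(a_0)\pm\beta e$. In the variable $\eta=\beta\xi/\varepsilon$, iteration (2) reads
$$\eta\mapsto\eta-\beta^2\,\frac{\alpha(r)}r\,\varphi'(a),\qquad a=a_0+\frac\beta\varepsilon\tanh\frac{\varepsilon\eta}\beta,\qquad r=\varepsilon\|G(a)\|_q.$$
As $\varepsilon\to0$, this converges in $C^1$, near $0$ and $-2a_0$, to $\eta\mapsto\eta-\nu\beta^2\varphi'(a_0+\eta)$. The limit map exchanges these two points, and its second iterate has derivative $(1-\nu\beta^2\varphi''(a_0))^2<1$ there. For small $\varepsilon$, the second iterate thus contracts a fixed interval around $0$ into its interior, and the run converges to a stable 2-cycle.

As $\varepsilon\to0$, the limiting direction of the run tends to that of $\nabla Q(G(a_0))+\nabla Q(G(-a_0))$. This is the direction of
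$$V=\big(A(a_0),\,A(a_0),\,2b^{q-1}\big),\qquad A(a)=(1+a)^{q-1}+\operatorname{sign}(1-a)|1-a|^{q-1}.$$
For $a>0$ with $a\ne1$, the derivative $A'(a)$ has the sign of $q-2\ne0$. Hence $A(a_0)\ne A(0)=2$, and Hölder's inequality is strict:
$$G(0)\cdot V<\|G(0)\|_q\|V\|_p.$$
For small $\varepsilon$, the point of least norm between the rows is $\varepsilon G(0)$. Thus $\rho=\varepsilon\|G(0)\|_q$, while $\mu(\lambda)\le\varepsilon G(0)\cdot\lambda/\|\lambda\|_p$ for every $\lambda\neq0$. The limiting margin is therefore below $\rho$ for small $\varepsilon$.

*Step 3: conversion to a sign matrix.* In both constructions the rows $x_\pm$ are as close as we wish to $\pm\beta e$, with $\beta<2^{-1/q}$. We may therefore assume $|x_{\pm,j}|<\pi_j^{1/q}$ for a positive rational probability vector $(\pi_1,\pi_2,\pi_3)$.

Both failures survive small changes to the rows. Indeed, the second iterate remains a contraction of an interval around $0$, the limiting direction and $\rho$ vary continuously, and the edges in Lemma 1 strictly exceed $\rho$. So we may also assume that every ratio $x_{\pm,j}/\pi_j^{1/q}$ is rational.

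Choose $n$ so that each $n_j=\pi_jn$ is an integer and each ratio is the mean of a $\pm1$ vector of length $n_j$. Concatenating these blocks gives one sign vector for $x_+$ and one for $x_-$. Form a sign matrix by applying to both vectors all $n_1n_2n_3$ combinations of cyclic shifts of the blocks, keeping repetitions.

Let $Jw\in\mathbb R^n$ have the constant value $n_j^{-1/p}w_j$ on block $j$. Then $J$ is an $\ell_p$ isometry, and every row derived from $x_\pm$ has inner product $x_\pm\cdot w$ with $Jw$. Averaging over the shifts shows that the maximum margin is attained in the range of $J$, so $\rho$ is unchanged. Hence $J$ carries non-optimal runs to non-optimal runs.

If $\lambda_t$ lies in the range of $J$, then $g_t$ is constant on blocks, and so is the optimal $u_t$. Thus $J$ also carries the optimal run to the optimal run. In both cases the margins are preserved. ∎

## 10. Conclusions

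The two failures found by Rudin, Daubechies and Schapire belong to the flat end of a continuous range of geometries. For steps proportional to the edge, curvature determines the exact worst-case margin. It acts once for an arbitrary weak learner and twice for an optimal one. For AdaBoost's own step over $\ell_p$ balls, the resulting boundaries are $p=2$ and $p=3/2$. In particular, for $3/2\le p<2$ optimal AdaBoost succeeds on every admissible matrix and yet is not robust.

Several questions remain. What are the critical step sizes of a general norm without the two extra coordinates? What is the exact worst-case fraction of the margin for a particular $\ell_p$ norm, as opposed to the whole class of problems with given curvature? Do rich binary classes, such as decision trees, have an approximate curvature at the scale of one step that accounts for the nearly maximal margins seen in practice?

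## Appendix A. Proof of Lemma 8

We use three standard facts about a finite convex function $Q$.

1. If $Q(g+y)\le Q(g)+\nabla Q(g)\cdot y+\frac L2\|y\|_*^2$ for all $g,y$, then the conjugate of $Q$ is $(1/L)$-strongly convex for $\|\cdot\|$ (Kakade et al., 2012).
2. The function $Q$ is differentiable almost everywhere, and its gradient is continuous where it exists (Rockafellar, 1970, Theorem 25.5).
3. As $\delta\downarrow0$, all subgradients at $g+\delta y+o(\delta)$ approach the set of maximizers of $w\mapsto w\cdot y$ over $\partial Q(g)$ (Rockafellar, 1970, Theorem 24.6).

*Suppose $Q$ is differentiable everywhere.* Some pair $g,g+y$ satisfies the inequality of the lemma. Otherwise, integration and Fact 1 would give $\kappa_*\ge1/L$. Put $F(s)=\nabla Q(g+sy)\cdot y$.

If the lemma were false, then $F(s)+F(s')=2F((s+s')/2)$ whenever $s<s'$ and $F(s')-F(s)>L(s'-s)\|y\|_*^2$. Consider the closed set
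$$S=\{s:F(s+1)-F(s)=F(1)-F(0)\},$$
which contains $0$. For $s\in S$ and small $|\delta|$, the identity applies to the pairs $(s+\delta,s+1)$ and $(s,s+1+\delta)$. They have the same midpoint, so $s+\delta\in S$. Thus $S$ is also open, and $S=\mathbb R$.

It follows that $F(k)-F(0)>kL\|y\|_*^2$ for all positive integers $k$. But $F(k)\le\|g+ky\|_*\|y\|_*$, which is a contradiction for large $k$ since $L>1$.

*Suppose $Q$ is not differentiable at some $g$.* By Fact 2, applied to the support function of $\partial Q(g)$, there is $y$ such that $w\cdot y$ has a unique maximizer $w_+$ and a unique minimizer $w_-$ over $\partial Q(g)$. This set is not a single point, so $(w_+-w_-)\cdot y>0$.

Choose points of differentiability $g_0=g-\delta y+o(\delta)$ and $g_1=g+3\delta y+o(\delta)$. By Fact 3, $w_0\to w_-$ and $w_1\to w_+$. The left side of the required inequality is therefore positive of order $\delta$, and the right side is $O(\delta^2)$. All subgradients at the midpoint tend to $w_+$, whereas $(w_0+w_1)/2\to(w_-+w_+)/2$. Both conclusions hold for small $\delta$. ∎

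## Appendix B. Proof of Lemma 10

Discard the rows of zero weight. Put $\alpha=\operatorname{artanh}r$, $y=g'-g$ and $\beta=(1-r^2)/(rD)$. By (8), $D\le r$.

*Step 1: an inequality for quadratic seminorms.* Let $|\cdot|$ be any seminorm that comes from a positive semidefinite form and satisfies $|x_i|\le1$ for all $i$. We claim that
$$2-|g|^2-|g'|^2\ge(1+2\beta)|y|^2.\tag{9}$$
We may assume $|y|>0$. For $0\le\theta\le1$, define
$$I(\theta)=\sum_i\frac{(d_i'-d_i)^2}{(1-\theta)d_i+\theta d_i'},\qquad V(\theta)=\frac{1-|g+\theta y|^2}{|y|^2}.$$
Applying Cauchy–Schwarz to $y=\sum_i(d_i'-d_i)(x_i-g-\theta y)$ gives $V\ge1/I$. Furthermore,
$$\int_0^1I\,d\theta=\sum_i(d_i'-d_i)\ln\frac{d_i'}{d_i}=\alpha D.$$
Since $x_i\cdot u\in[-1,1]$ has mean $r$ under $d$, convexity of the exponential gives
$$I(1)=\Big(\sum_id_ie^{\alpha x_i\cdot u}\Big)\Big(\sum_id_ie^{-\alpha x_i\cdot u}\Big)-1\le\cosh^2\alpha-r^2\sinh^2\alpha-1=r^2.$$

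We compare $V$ with $U(\theta)=r^{-2}-(1-\theta)^2$. Both have second derivative $-2$, so
$$V-U=E(1-\theta)+F(2\theta-1),$$
where $F=V(1)-r^{-2}\ge0$ and $E=V(0)+V(1)-2r^{-2}+1$. We have
$$\int_0^1\frac{d\theta}U=r\alpha,\qquad \int_0^1\frac{1-\theta}{U^2}\,d\theta=\frac{r^4}{2(1-r^2)},\qquad \int_0^1\frac{2\theta-1}{U^2}\,d\theta\le0,$$
the last because $U$ is positive and increasing. By Cauchy–Schwarz,
$$(r\alpha)^2\le\int_0^1\frac{d\theta}V\int_0^1\frac V{U^2}\,d\theta\le\alpha D\Big(r\alpha+\frac{Er^4}{2(1-r^2)}\Big).$$
Using $\alpha\ge r\ge D$, we obtain
$$E\ge\frac{2(1-r^2)\alpha}{r^3}\Big(\frac rD-1\Big)\ge\frac{2(1-r^2)}{r^2}\Big(\frac rD-1\Big)=2\beta-2r^{-2}+2.$$
Hence $V(0)+V(1)\ge1+2\beta$, which is (9).

*Step 2: a differential inequality.* Here $2\le q\le3$. Let $z=g+\theta y$ and $k(\theta)=1-\|z\|_q^2$. For $\theta<1$ we have $z\cdot u=r-\theta D>0$, so $k$ is twice continuously differentiable on $[0,1)$. It is positive there, being concave with $k(0)>0$ and $k(1)\ge0$.

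For each such $\theta$, define
$$|x|_z^2=\|z\|_q^{2-q}\sum_j|z_j|^{q-2}x_j^2,$$
with all weights equal to 1 if $q=2$. Hölder's inequality gives $|x|_z\le\|x\|_q$, so (9) applies. In this seminorm, $|z|_z=\|z\|_q$, and the inner product of $z$ and $y$ is $-k'/2$. Substituting $g=z-\theta y$ and $g'=z+(1-\theta)y$ in (9) gives
$$2k+(1-2\theta)k'\ge2\big(1+\beta-\theta(1-\theta)\big)|y|_z^2.$$
Direct differentiation gives
$$-k''=2(q-1)|y|_z^2-\frac{(q-2)(k')^2}{2\|z\|_q^2}\le4|y|_z^2.$$
Combining these,
$$-k''\le c\,\big(2k+(1-2\theta)k'\big),\qquad c(\theta)=\frac2{1+\beta-\theta(1-\theta)}.\tag{10}$$

*Step 3: comparison with a parabola.* Let $B(\theta)=\beta+2\theta(1-\theta)$. For $0<\theta<1$,
$$c\,\big(2B+(1-2\theta)B'\big)=4\,\frac{1+\beta-2\theta(1-\theta)}{1+\beta-\theta(1-\theta)}<4=-B''.\tag{11}$$
Put $W=k'B-kB'$. Since $k(0)=1-r^2$ and $k'(0)=2rD$, we have $W(0)=0$. By (10), (11) and the positivity of $k$ and $B$,
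$$W'=k''B-kB''>-c\,(1-2\theta)\,W\quad\text{on }(0,1).$$
Multiplying by an integrating factor shows that $W>0$ on $(0,1)$, so $k/B$ is strictly increasing. Since $B(1)=B(0)$, it follows that $k(1)>k(0)$, that is, $\|g'\|_q<r$. ∎
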